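# Planning with a Correctly Ordered Simulator Critic: A Query–Round Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulation-Guided Fine-Tuning (SGFT; Yin et al., 2025) is motivated by the idea that a simulator's value function ranks real states well. Its guarantee is a loss of $O(\gamma^H\epsilon)$ from exact $H$-step lookahead on an improvable, $\epsilon$-accurate critic. In general this lookahead has a cost exponential in $H$. We determine how much cheaper the guarantee becomes when the ranking is exactly right.

Consider $A\ge2$ actions, a discount $\gamma\ge1/2$, and a horizon $H$ that exceeds $1/(1-\gamma)$ by a suitable logarithmic factor. A planner that makes $Q$ model queries in $R$ adaptive rounds per decision can guarantee loss $\gamma^H\epsilon$ only if $\log(AHQ)\log(HR)=\Omega(H\log A)$. This holds even if it knows the simulator and can query exact real transition probabilities at any state. A sampling algorithm matches this bound up to a constant factor when $H^2\le R\le Q$ and $Q$ exceeds a fixed power of $1/(\gamma^H\epsilon)$. For fixed $A$ and inverse-polynomial target loss, the optimal cost is therefore $A^{\Theta(H/\log H)}$ with $H^2$ rounds and $2^{\Theta(\sqrt{H\log A})}$ with unlimited rounds. The worst case places no bound on the number of states or the precision of the critic.

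## 1 Introduction

Simulators produce value functions cheaply, but these values are computed under the wrong dynamics. SGFT (Yin et al., 2025) freezes such a value function $V_{sim}$ and uses it as the terminal reward of an $H$-step search under the real dynamics. Its authors argue that what survives the transfer is the *ordering* that $V_{sim}$ places on states.

Their theorem assumes two numerical conditions: $V_{sim}$ is within $\epsilon$ of the optimal real value $V^*$, and a real Bellman backup never decreases it. With an exact model, the loss is then $O(\gamma^H\epsilon)$. Neither condition says that the ordering is correct, so one might hope that a correct ordering would make deep search unnecessary.

We therefore ask: *if the simulator ranks all real states perfectly, how much search does the SGFT guarantee still require?*

The answer depends on adaptivity. Exhaustive search with $Q$ queries reaches a depth of about $\log_A Q$. We show that a correct ordering effectively multiplies this depth by the logarithm of the number of adaptive rounds, and by no more. Our contributions are:

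1. **A lower bound for all planners** (Theorem 1). For $\gamma\ge1/2$ and polynomially small $\epsilon$, we construct instances that satisfy both SGFT conditions and in which $V_{sim}$ and $V^*$ induce the same strict order. Every planner loses more than $\gamma^H\epsilon/2$ on one of them unless $\log(AHQ)\log(HR)=\Omega(H\log A)$. Two actions suffice.
2. **A subexponential planner** (Theorem 2). Given a correct ordering and sample access to the dynamics, it searches to depth $Lb$ in $b2^L$ rounds. It uses $2^LA^{2b}$ samples, up to polynomial factors that do not involve the number of states.
3. **A matching tradeoff** (Corollary 3). For horizons logarithmically longer than $1/(1-\gamma)$, $H^2\le R\le Q$, and $Q$ above a fixed power of the inverse target loss, the threshold is $\log Q\cdot\log R=\Theta(H\log A)$.

In this regime a perfect ordering takes the square root of the exponent in the cost of lookahead, and no algorithm can extract more from it.

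## 2 Related Work

**Lookahead with a Transferred Critic.** Cheng et al. (2021) study improvable heuristics. They suggest that a heuristic capturing the state ordering of $V^*$ should permit short-horizon planning. Yin et al. (2025) develop this idea for sim-to-real transfer. We measure the cost of attaining their guarantee when the ordering is exact.

**Query Complexity of Planning.** Kearns et al. (2002) show that planning can be independent of the number of states, at a cost necessarily exponential in the horizon. If $V^*$ is linear in known features, polynomially many queries suffice for fixed $A$ (Weisz et al., 2021).

The closest lower bound to ours is that of Weisz et al. (2022), who obtain $2^{\Omega(\min\{d^{1/4},H^{1/2}\})}$ with $d$ features and polynomially many actions. Like them, we embed an abstract game in an MDP and split the horizon into phases in which a word is entered. In our setting $V^*$ is an unknown monotone function of one feature, and hardness already appears with two actions.

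**Rankings and Monotone Values.** Chrestien et al. (2023) and Hao et al. (2024) learn rankings to guide deterministic search. Jiang and Powell (2015) exploit monotone value functions in stochastic dynamic programming and prove asymptotic convergence. These works do not give the query complexity of stochastic planning from a ranking.

**Borrowed Techniques.** The lower bound uses polynomial fingerprints (Freivalds, 1979) and potential-based shaping (Ng et al., 1999). It also uses the round-by-round disclosure argument familiar from parallel optimization (Nemirovski, 1994). The planner thins sorted lists as quantile summaries do (Munro and Paterson, 1980). It refines where a monotone function rises, an idea also used in quadrature (Novak, 1992).

## 3 Preliminaries

Let $\mathcal S$ be a finite state space of arbitrary size, and let $[A]=\{1,\dots,A\}$ be the actions, with $A\ge2$. The simulator and the real system share a known discount $\gamma\in[1/2,1)$ and a known reward $r:\mathcal S\to[0,1-\gamma]$. All values therefore lie in $[0,1]$. The transition kernels are $p_{sim}$ and $p_{real}$, and $V_{sim}$ is a value function of the simulator. Define

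$$T_af(s)=r(s)+\gamma\,\mathbb E_{s'\sim p_{real}(\cdot|s,a)}f(s'),\qquad Tf=\max_aT_af .$$

Then $V^*=TV^*$. The *loss* of a policy $\pi$ is $\max_s\,(V^*(s)-V^\pi(s))$ in the real system. Unmarked logarithms are base two.

A **$(Q,R)$-planner**, with $Q,R\ge1$, knows the simulator and $V_{sim}$. At each decision it receives the current state, makes at most $Q$ queries to $p_{real}$ in at most $R$ rounds, and chooses an action. All queries in a round are chosen before any is answered. For example, refining a batch of $H$-step rollouts $I$ times takes $IH$ rounds. The planner may randomize and keep memory between decisions. Its loss is that of the resulting policy.

We consider two kinds of query.

- An *exact query* names any pair $(s,a)$ and returns the whole distribution $p_{real}(\cdot|s,a)$.
- A *sample query* names an already encountered state and an action, and returns one independent successor.

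Our lower bounds allow exact queries and our upper bounds use only sample queries. Both therefore hold in either model.

## 4 Sort-and-Thin Planning

Suppose that sorting states by $V_{sim}$ also sorts them by $V^*$. Then $V^*$ rises by at most one along any sorted list. We use this fact twice.

**How does the ordering limit the width of search?** Expand a list of states, sort the successors, and keep one representative from each consecutive group. This restores the list to its original length and introduces little total error. Maximizing over actions can multiply that error by $A$ at each step. A list of length roughly $A^b$ per input state therefore supports $b$ steps.

**How does it extend the depth?** After $b$ steps the list is too long to pass to a recursive call. We first evaluate evenly spaced markers. A second call then evaluates the few gaps in which the estimates rise appreciably. Thus every $b$ steps double the number of calls.

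The algorithm has integer parameters $L,b,\kappa,m\ge1$. Put $J=2\kappa A^b$. Repeated states in a list are treated as separate entries.

> **Algorithm 1: $\mathrm{Eval}(k,X)$**, for a list of states $X$
>
> 1. If $k=0$, return $V_{sim}$ on $X$. Otherwise let $X_0$ contain $J$ copies of each entry of $X$.
> 2. **Thin.** For $j=0,\dots,b-1$, draw $m$ successors for each entry of $X_j$ and each action. Sort all these successors by $V_{sim}$ and split them into consecutive groups of size $Am$. Let $\mathrm{rep}(y)$ be the first entry in the group of $y$. The representatives form $X_{j+1}$.
> 3. **First call.** Mark entries $1,\,1+2J,\,1+4J,\dots$ of $X_b$, and its last entry. Apply $\mathrm{Eval}(k-1,\cdot)$ to the markers. Let $\hat v$ on the markers be the running maximum of the results.
> 4. **Second call.** Call a gap between consecutive markers *steep* if $\hat v$ rises across it by more than $1/\kappa$. Obtain $\hat v$ on all entries inside steep gaps by one call to $\mathrm{Eval}(k-1,\cdot)$. Give every other unmarked entry the estimate of the preceding marker.
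> 5. **Back up.** For $j=b-1,\dots,0$ and $s\in X_j$, set $\hat v(s)=r(s)+\gamma\max_a\frac1m\sum_y\hat v(\mathrm{rep}(y))$, where $y$ ranges over the successors drawn for $(s,a)$.
> 6. For each entry of $X$, return the average of $\hat v$ over its $J$ copies.

To act at a state, the planner draws $m$ successors per action. It runs $\mathrm{Eval}(L,(y))$ for every successor $y$, in parallel, and chooses the action with the largest average estimate.

## 5 Theoretical Analysis

We now show that this combination of width and adaptivity is essentially the best possible. The first two conditions below are those of Yin et al. (2025). The third makes their ordering hypothesis exact.

**Definition 1.** The critic $V_{sim}$ is

- *improvable* if $TV_{sim}\ge V_{sim}$;
- *$\epsilon$-accurate* if $\|V_{sim}-V^*\|_\infty\le\epsilon$;
- *correctly ordered* if $V_{sim}(s)\le V_{sim}(s')$ implies $V^*(s)\le V^*(s')$.

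**Pedagogical Example.** Consider a combination lock: a deterministic $A$-ary tree with one hidden leaf of value $\epsilon$ and no other reward. The zero critic is improvable and $\epsilon$-accurate. With depth $\lfloor H/2\rfloor$, finding the leaf takes $A^{\Omega(H)}$ queries, as in Kearns et al. (2002). A correctly ordered critic opens this lock at once, because it ranks the right child above its siblings.

**Hiding a Password in an Ordering.** To conceal the correct prefix of a password, many wrong prefixes must be ranked above it. These decoys must be as valuable as the correct prefix, yet no policy should reach them reliably.

We arrange this with a fresh random fingerprint after each letter. A wrong prefix is valuable if it exceeds the correct prefix lexicographically and happens to share its fingerprint. Its value is collected behind another lock, so evaluating it requires solving a smaller instance. The correct password leads to a second smaller instance. Nesting $L$ locks with passwords of length $b$ creates $2^L$ secrets, which are disclosed one per round unless a guess of probability $A^{-b}$ succeeds.

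**Main Theoretical Results.** For comparison, Theorem 1 of Yin et al. (2025), specialized to an exact model, gives loss $O(\gamma^H\epsilon)$ for $H$-step lookahead on an improvable, $\epsilon$-accurate critic. Our first result limits what any planner can do when the ordering is also correct.

**Theorem 1 (lower bound).** *Let $A\ge2$, $\gamma\in[1/2,1)$ and $0<\epsilon\le(4AH)^{-12}$. Suppose the positive integers $H,Q,R$ satisfy*

$$2\,\lceil\log(8HR)\rceil\,\lceil\log_A(32HQ)\rceil<H. \tag{1}$$

*Then there is one simulator, with optimal value function $V_{sim}$, and a finite family of real systems with the following properties.*

1. *In every member, $V_{sim}$ is improvable, $\|V_{sim}-V^*\|_\infty<\epsilon$, and $V_{sim}$ and $V^*$ induce the same strict total order on $\mathcal S$.*
2. *Every $(Q,R)$-planner with exact queries has loss greater than $\frac12\gamma^H\epsilon$ on some member.*

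*The state space satisfies $\log|\mathcal S|=O(HR\log(AHQ))$.*

To interpret this, note that the one-step greedy policy $\pi$ has $V^\pi\ge TV_{sim}\ge V^*-\gamma\epsilon$, by improvability and accuracy. Now fix $A$, take $H=\lfloor1/(1-\gamma)\rfloor$, and let $\epsilon\le(4AH)^{-12}$. Since $\gamma^H\ge1/4$, improving the greedy guarantee to $\epsilon/8$ already takes $2^{\Omega(1/\sqrt{1-\gamma})}$ queries as $\gamma\to1$.

**Theorem 2 (upper bound).** *Suppose $V_{sim}$ is correctly ordered and $\epsilon$-accurate. For all integers $L,b\ge1$ and $\eta\in(0,1)$, there are choices of $\kappa$ and $m$ for which the planner of Section 4 has loss at most*

$$\frac{2\gamma^{Lb}\epsilon}{1-\gamma}+\eta .$$

*Per decision it uses at most $b2^L$ rounds and $2^LA^{2b}\,\mathrm{poly}\big(A,L,b,\frac1\eta,\frac1{1-\gamma}\big)$ sample queries. If step 1 returns zero when $k=0$, the planner uses $V_{sim}$ only through comparisons, and the bound holds with $\epsilon$ replaced by $1$.*

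Say that a planner *attains the $H$-step guarantee* if its loss is at most $\gamma^H\epsilon$ on every instance satisfying all three parts of Definition 1.

**Corollary 3 (tradeoff).** *There is an absolute constant $C_0$ such that the following holds. Let $A\ge2$, $\gamma\in[1/2,1)$ and $\epsilon\in(0,1]$, and suppose $\gamma^H\le(4AH)^{-26}$.*

*(a) Every $(Q,R)$-planner that attains the $H$-step guarantee satisfies*

$$\log(16HR)\,\log(32AHQ)\ \ge\ \tfrac15H\log A .$$

*(b) Such a planner exists whenever $H^2\le R\le Q$, $\;Q\ge(\gamma^H\epsilon)^{-C_0}$, and*

$$\log R\,\log Q\ \ge\ C_0H\log A .$$

*(c) If also $\gamma^H\epsilon\ge2^{-\sqrt{H\log A}}$, then with unlimited rounds the least sufficient $Q$ is $2^{\Theta(\sqrt{H\log A})}$.*

For example, the conditions on $\gamma$ and $\epsilon$ hold for fixed $A$, large $H$, $\gamma=(4AH)^{-26/H}$, and any constant or inverse-polynomial $\epsilon$. The cost of the guarantee is then as follows.

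| Critic | Rounds per decision | Queries per decision |
|---|---|---|
| Improvable and accurate | unlimited | $A^{\Omega(H)}$ |
| Also correctly ordered | $H^c$, for fixed $c\ge2$ | $A^{\Theta(H/\log H)}$ |
| Also correctly ordered | unlimited | $2^{\Theta(\sqrt{H\log A})}$ |

Appendix A contains the proofs.

## 6 Limitations and Future Work

The bounds match only up to constants in the exponent. The lower bound concerns inverse-polynomial or smaller losses, and leaves open the cost of a loss that is a constant fraction of the value range.

The hard instances are combinatorial and say nothing about typical robotic systems. The number of bits needed to distinguish their critic values grows linearly with $R$. It is polynomial in the second row of the table, but $2^{\Theta(\sqrt{H\log A})}$ in the third.

The upper bound assumes an exact ordering and repeated sampling from visited states. It does not account for the cost of learning a model.

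## A Proofs

**Notation Recap.** $V^*$ and $T$ always refer to the real system. For a sequence $w$, we write $w_{\le i}$ for its prefix of length $i$. Sequences of equal length are compared lexicographically.

### A.1 The Lower Bound

We define a one-player game and compute its values (Lemma 1). We then order its positions independently of the secret (Lemmas 2 and 3), embed it in an MDP (Lemma 4), and bound the planner's chance of winning (Lemma 5).

Set

$$L=\lceil\log(8HR)\rceil,\qquad b=\lceil\log_A(32HQ)\rceil,\qquad \mu=\frac1{8H}.$$

By (1), $2Lb+1\le H$. Choose a prime $q\in[8AH^2,16AH^2]$. For a word $u$ over $[A]$ and $c\in\mathbb F_q$, define the fingerprint $g_c(u)=\sum_iu_ic^{i-1}\in\mathbb F_q$. Two distinct words of the same length at most $b$ have equal fingerprints for at most a fraction $b/q\le\mu$ of all $c$.

**Passwords and claims.** A *password* is an element of $\Sigma=[A]^b$. The *secret* is a sequence $\tau=(\tau_1,\dots,\tau_{2^L})$ of passwords.

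A *claim* is either the symbol $\star$ or a pair $(u,c)$, where $u$ is a word of length less than $b$ and $c\in\mathbb F_q$. The claim $\star$ *holds* for every password. The claim $(u,c)$ holds for $w$ if

$$u>w_{\le|u|}\quad\text{and}\quad g_c(u)=g_c(w_{\le|u|}).$$

For fixed $u$ and $w$ and uniform $c$, this has probability at most $\mu$. It never happens if $u$ is empty. The *tag* of $(u,c)$ is $(|u|,c,g_c(u))$, and the tag of $\star$ is $\star$.

**Positions.** A position consists of:

- a *level* $k\in\{0,\dots,L\}$;
- a *record* $x\in\Sigma^n$, where $0\le n<2^L$ and $2^k$ divides $n$;
- a *held claim* $C$;
- a *draft* $D=(v,d)$, which is a claim other than $\star$;
- a *pending letter* $z\in[A]\cup\{\varnothing\}$.

We read $v\varnothing$ as $v$. The *entry position* $\langle k,x,C\rangle$ has $v$ empty, $d=0$ and $z=\varnothing$. At level zero only entry positions are allowed. Define the *height* and the *fallback value* of a position by

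$$h=2(kb-|v|)+\mathbf 1[z=\varnothing],\qquad \theta=1-(1-\mu)^{kb-|v|}.$$

A position is *genuine* if $x=\tau_{\le n}$, and *forged* otherwise. At a genuine position write

$$w'=\tau_{n+2^k},\qquad\text{and, if }k\ge1,\qquad w=\tau_{n+2^{k-1}}.$$

The held claim concerns $w'$ and the draft concerns $w$.

**Moves at genuine positions.** At level zero every action ends the game, with a win exactly when $C$ holds for $w'$. At level $k\ge1$ there are three kinds of move.

- **Type.** If $z=\varnothing$, action $a$ sets $z=a$.
- **Divert.** If $z\ne\varnothing$, action $1$ wins immediately with probability $1-(1-\mu)^{b-|v|}$. Otherwise it leads to $\langle k-1,x,D\rangle$.
- **Commit.** If $z\ne\varnothing$, every other action commits the letter.
  - If $|vz|<b$, the draft becomes $(vz,d')$ with $d'$ fresh and uniform, and $z$ is reset to $\varnothing$.
  - If $|vz|=b$, the word $vz$ is *submitted*. If $vz=w$, play moves to $\langle k-1,\tau_{\le n+2^{k-1}},C\rangle$. Otherwise the game is lost.

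Every successor is genuine and has smaller height. After a diversion, the new held claim $D$ concerns the old $w$. After a correct submission, $C$ still concerns the old $w'$.

Play starts at $s_0=\langle L,\text{empty},\star\rangle$, whose height is $2Lb+1\le H$.

Call a genuine position of level zero *good* if $C$ holds for $w'$. Call one of level $k\ge1$ good if

$$D\text{ holds for }w,\qquad\text{or}\qquad vz\text{ is a prefix of }w\text{ and }C\text{ holds for }w'. \tag{2}$$

The other genuine positions are *bad*. An entry position is good exactly when its held claim holds. In particular $s_0$ is good.

**Lemma 1.** *The optimal winning probability is $1$ at a good genuine position and $\theta$ at a bad one.*

*Proof.* We use induction on height. Level zero is immediate, since there $\theta=0$.

Suppose $k\ge1$ and $z=\varnothing$. Typing preserves $\theta$. From a good position, typing $w_{|v|+1}$ preserves (2). From a bad position every letter leads to a bad position.

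Suppose $z\ne\varnothing$ and the position is good. If $D$ holds, diverting either wins or reaches a good entry position. Otherwise the second alternative in (2) holds, and committing surely reaches a good position.

Finally suppose $z\ne\varnothing$ and the position is bad. Diverting either wins immediately or reaches a bad entry position. Its value is

$$1-(1-\mu)^{b-|v|}(1-\mu)^{(k-1)b}=\theta .$$

A commit with $|vz|<b$ reaches a good position only if the new draft holds, which has probability at most $\mu$. Its value is at most $1-(1-\mu)(1-\mu)^{kb-|v|-1}=\theta$. A submission loses or reaches a bad entry position, so its value is also at most $\theta$. ∎

**Bands and cells.** A *band* consists of all positions with a given level, tag of $C$, tag of $D$, and pending letter. Both $h$ and $\theta$ are constant on a band. The number $K$ of bands satisfies

$$K\le(L+1)(bq^2+1)^2(A+1)\le2^{17}A^5H^{11}. \tag{3}$$

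A *cell* consists of the positions in one band with one record. Order a cell by the draft word $v$, breaking ties by the word $u$ of the held claim.

Add two *sentinel* positions to every cell, one at each end. They share the cell's record, band and height. At a genuine sentinel every action ends the game. The lower sentinel wins with probability $\theta$ and is called bad. The upper sentinel wins surely and is called good. Lemma 1 remains true.

**Lemma 2.** *In a genuine cell, all bad positions precede all good positions. The boundary depends on $\tau$ only through $(\tau_{n+1},\dots,\tau_{n+2^k})$.*

*Proof.* The second statement follows from the definitions of $w$ and $w'$. For the first, take a good position and a later position in its cell, neither a sentinel.

Suppose their draft words satisfy $v'>v$. Either alternative in (2) gives $v\ge w_{\le|v|}$ and $g_d(v)=g_d(w_{\le|v|})$. The two drafts have the same tag, so $(v',d)$ holds for $w$. Hence the later position is good.

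Otherwise the drafts agree, and the held claims have the same tag and words $u'>u$. If the first held claim holds, so does the second. Again the later position is good. ∎

**Ordering a band.** Fix a band of level $k$. Its records form a tree. The children of $x$ are the records $xy$ with $y\in\Sigma^{2^k}$, provided $|x|+2^k<2^L$. A *slot* is the space between two consecutive positions of a cell.

Define $\mathrm{list}(x)$ recursively, starting from the ordered cell of $x$. For each child $xy$, Lemma 2 gives the slot that would separate bad from good if the secret began with $xy$. Insert $\mathrm{list}(xy)$ in that slot. Arrange lists that share a slot in increasing order of $y$.

The list of the empty record orders the whole band. **This order does not depend on $\tau$.**

**Moves at forged positions.** Let $s$ be forged, with record $x$. Let $x_0$ be the longest ancestor of $x$ in this tree that is a prefix of $\tau$. Let $y$ and $y^*$ be the blocks of $2^k$ passwords that follow $x_0$ in $x$ and in $\tau$, respectively. Then $y\ne y^*$.

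The position $s$ lies in $\mathrm{list}(x_0y)$, which was inserted between two consecutive positions $s^-<s^+$ of the genuine cell of $x_0$. The *proxy* of $s$ is $s^-$ if $y<y^*$, and $s^+$ if $y>y^*$.

Every action at $s$ has the same outcome distribution as at its proxy. We call $s$ good or bad according to its proxy. The values in Lemma 1 now apply to all positions.

**Lemma 3.** *For every $\tau$, the optimal winning probability $G^*$ is nondecreasing along every band.*

*Proof.* It suffices to show that bad positions precede good ones in $\mathrm{list}(x_0)$ for every genuine record $x_0$. We use downward induction on $|x_0|$. If $x_0$ has no children, this is Lemma 2.

Otherwise let $x_0y^*$ be the genuine child. Its list occupies the slot separating the bad and good positions of the cell of $x_0$. A forged list in a lower slot has both $s^-$ and $s^+$ bad. One in a higher slot has both good. In the separating slot, lists with $y<y^*$ have the bad proxy $s^-$, and lists with $y>y^*$ have the good proxy $s^+$.

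Thus everything before $\mathrm{list}(x_0y^*)$ is bad and everything after it is good. The induction hypothesis applies to that list. ∎

The next lemma separates the bands by a known potential.

**Lemma 4.** *Put $\lambda=\gamma(1-\mu)$. There is a simulator independent of $\tau$, and a real system for each $\tau$, satisfying part 1 of Theorem 1. For every policy $\pi$, possibly randomized and history dependent,*

$$V^*(s_0)-V^\pi(s_0)=\epsilon\lambda^{h(s_0)}\big(1-\Pr[\pi\text{ wins the game}]\big). \tag{4}$$

*Moreover, $p_{real}(\cdot|s,a)$ can be computed from the game's outcome distribution at $(s,a)$, without further knowledge of $\tau$.*

*Proof.* The states are the positions and two absorbing states $\top,\bot$. The rewards are $1-\gamma$ at $\top$, zero at $\bot$, and $(1-\gamma)/2$ elsewhere. Hence $\top$ and $\bot$ have values $1$ and $0$.

Number the bands $0,\dots,K-1$. If $s$ has rank $i\in\{0,\dots,N_j-1\}$ among the $N_j$ positions of band $j$, put

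$$\Phi(s)=\epsilon\,(2j+i/N_j).$$

Then $0\le\Phi\le(2K-1)\epsilon$. By (3) and the bound on $\epsilon$, we have $4K\epsilon\le\mu/2$.

In the simulator, every action at a position $s$ leads to $\top$ with probability $\frac12+\Phi(s)/\gamma$, and otherwise to $\bot$. Thus $V_{sim}(s)=\frac12+\Phi(s)$.

Suppose that in the game the pair $(s,a)$ wins immediately with probability $\omega$ and leads to position $s'$ with probability $P(s')$. Define

$$p_{real}(s'|s,a)=P(s')\,\lambda^{h(s)-h(s')}/\gamma .$$

Heights decrease, so these probabilities sum to at most $1-\mu$. Let $\rho\ge\mu$ be the remaining mass. Give $\top$ probability $\rho/2+\xi$ and $\bot$ probability $\rho/2-\xi$, where

$$\xi=\frac{\Phi(s)+\epsilon\lambda^{h(s)}\omega}{\gamma}-\sum_{\text{positions }s'}p_{real}(s'|s,a)\,\Phi(s').$$

This is a valid distribution because $|\xi|\le4K\epsilon\le\mu/2$. The last assertion of the lemma is clear from these formulas.

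Let $G$ be any function on positions. Let $f=V_{sim}+\epsilon\lambda^hG$ on positions, with $f(\top)=1$ and $f(\bot)=0$. Substitution gives

$$T_af(s)=V_{sim}(s)+\epsilon\lambda^{h(s)}\Big(\omega+\sum_{s'}P(s')G(s')\Big). \tag{5}$$

Taking $G=0$ proves improvability, which holds with equality at $\top$ and $\bot$. Taking $G=G^*$ shows that

$$V^*=V_{sim}+\epsilon\lambda^hG^*$$

on positions. Since $h\ge1$, we get $\|V^*-V_{sim}\|_\infty<\epsilon$.

Within a band, $\Phi$ is strictly increasing, $h$ is constant, and $G^*$ is nondecreasing by Lemma 3. On band $j$, both $V_{sim}$ and $V^*$ lie in $[\frac12+2j\epsilon,\ \frac12+(2j+2)\epsilon)\subset(0,1)$. The two functions therefore induce the same strict total order.

Finally, fix the random seed of $\pi$ and apply (5) by backward induction over histories. This gives $V^\pi(s_0)=V_{sim}(s_0)+\epsilon\lambda^{h(s_0)}\Pr[\pi\text{ wins}]$. Averaging over the seed and using $G^*(s_0)=1$ yields (4). ∎

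**Lemma 5.** *If $\tau$ is uniformly random, every $(Q,R)$-planner wins the game from $s_0$ with probability at most $1/4$.*

*Proof.* Consider three events along the played trajectory.

- $E_1$: a diversion wins immediately.
- $E_2$: a freshly drawn draft holds.
- $E_3$: the level-$L$ password $\tau_{2^{L-1}}$ is correctly submitted.

If none occurs, the player either loses at level $L$ or leaves it holding a false claim. The held claim then remains false, since a submission preserves it and a diversion replaces it by a false draft. So the player loses.

There are at most $L$ diversions, each winning immediately with probability at most $b\mu$. There are at most $Lb$ fresh drafts, each holding with conditional probability at most $\mu$. Hence $\Pr[E_1]$ and $\Pr[E_2]$ are each at most $Lb\mu\le1/16$.

To bound $\Pr[E_3]$, let queries return the game's outcome distribution. By Lemma 4 this only helps the planner. Count each played move as an additional round with one query, whose outcome is then sampled with independent randomness. There are at most $H$ moves. The whole interaction therefore has at most $2HR<2^{L-1}$ rounds and $2HQ$ queries.

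Call a query in round $t$, at a position with record $x$, a *hit* if either

1. $|x|\ge t$ and $x_t=\tau_t$; or
2. the first condition fails, and the queried move correctly submits a password whose index exceeds $t$.

For a forged position, the second condition refers to the move at its proxy. The event $E_3$ implies a hit.

We claim that the answer to a query that is not a hit can be computed from $\tau_{\le t}$. Since condition 1 fails, either $|x|<t$ or $x$ first differs from $\tau$ at an index at most $t$. So $\tau_{\le t}$ determines whether the position is genuine. If it is forged, $\tau_{\le t}$ also determines $x_0$ and the comparison of $y$ with $y^*$, and hence the proxy.

In either case we have identified a genuine position, with record length $n<t$, whose move is the answer. A sentinel move needs nothing further. A level-zero move needs only $\tau_{n+1}$. Every other move, apart from a submission, is determined by the position itself. A submission for an index at most $t$ is determined by $\tau_{\le t}$, including the new record. A submission for a larger index loses, since condition 2 fails. This proves the claim.

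Now run a mock interaction in which round $t$ is answered by this rule, using only $\tau_{\le t}$. In it, every submission for an index above $t$ loses. Stop the mock interaction if condition 1 occurs or a budget would be exceeded. With shared randomness, the true and mock interactions agree until the first hit.

In the mock interaction, the queries of round $t$ depend only on $\tau_{\le t-1}$ and independent randomness. Each therefore satisfies condition 1 with conditional probability at most $A^{-b}$. If it does not, then $\tau_{\le t}$ fixes any submitted word and its index. Condition 2 then has conditional probability at most $A^{-b}$. A union bound gives

$$\Pr[E_3]\le 2HQ\cdot2A^{-b}\le\tfrac18 .$$

The three probabilities sum to at most $1/4$. ∎

**Proof of Theorem 1.** Lemma 4 gives part 1. By Lemma 5, for any planner there is a secret on which it wins with probability at most $1/4$. By (4), its loss on that system is at least

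$$\tfrac34\,\epsilon\gamma^H(1-\mu)^H\ \ge\ \tfrac34\cdot\tfrac78\,\gamma^H\epsilon\ >\ \tfrac12\gamma^H\epsilon .$$

A position is described by $O(2^Lb\log A+\log(AH))$ bits, which gives the bound on $|\mathcal S|$. ∎

### A.2 The Upper Bound

Put $\sigma=1/\kappa$ and $N=2\kappa J$. A *batch* is the set of $m$ successors drawn for one entry $s$ and one action $a$. Call it *accurate* if its average of $V^*$ is within $\sigma$ of $\mathbb E_{s'\sim p_{real}(\cdot|s,a)}V^*(s')$.

**Lemma 6.** *Assume the hypotheses of Theorem 2, and let $|X|\le N$. Every recursive call within $\mathrm{Eval}(k,X)$ has a list of length at most $N$. If all batches are accurate, every returned estimate is within*

$$\delta_k=\gamma^{kb}\epsilon+3kb\sigma$$

*of $V^*$.*

*Proof.* Every $X_j$ has length $J|X|\le JN$. There are therefore at most $N/2+1\le N$ markers. All estimates lie in $[0,1]$ and the marker estimates are nondecreasing, so fewer than $\kappa$ gaps are steep. These gaps contain fewer than $2J\kappa=N$ entries. This proves the first assertion.

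For the error bound we use induction on $k$. The case $k=0$ is $\epsilon$-accuracy. Let $k\ge1$.

*Estimates on $X_b$.* The function $V^*$ is nondecreasing along $X_b$, so taking running maxima preserves the error bound $\delta_{k-1}$ at the markers. Entries in steep gaps have the same bound. An entry $s$ in any other gap, between markers $s^-$ and $s^+$, satisfies

$$\hat v(s^-)-\delta_{k-1}\le V^*(s)\le\hat v(s^+)+\delta_{k-1}\le\hat v(s^-)+\sigma+\delta_{k-1}.$$

All errors on $X_b$ are thus at most $e_b:=\delta_{k-1}+\sigma$.

*Backing up.* For $j<b$ define $e_j=\sigma+\gamma e_{j+1}$. Define the excess errors

$$\Delta_j(s)=\big(|\hat v(s)-V^*(s)|-e_j\big)_+,\qquad S_j=\sum_{s\in X_j}\Delta_j(s).$$

We have just shown that $S_b=0$.

For $s\in X_j$, accuracy of the batches gives

$$|\hat v(s)-V^*(s)|\le\sigma+\gamma\max_a\frac1m\sum_y\big|\hat v(\mathrm{rep}(y))-V^*(y)\big| .$$

Each summand is at most $e_{j+1}+\Delta_{j+1}(\mathrm{rep}(y))+|V^*(\mathrm{rep}(y))-V^*(y)|$. Subtract $e_j$ and bound the maximum over actions by the sum. This gives

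$$\Delta_j(s)\le\frac1m\sum_a\sum_y\Big(\Delta_{j+1}(\mathrm{rep}(y))+\big|V^*(\mathrm{rep}(y))-V^*(y)\big|\Big).$$

Now sum over $s\in X_j$. Each representative appears $Am$ times. The groups are consecutive in a list along which $V^*$ is nondecreasing, so the ranges of $V^*$ on the groups have total length at most one. Therefore

$$S_j\le A\,(S_{j+1}+1),\qquad\text{and hence}\qquad S_0\le A+\dots+A^b\le2A^b .$$

*Averaging.* The average over the $J$ copies of an entry has error at most

$$e_0+S_0/J\le e_0+\sigma\le\gamma^b\delta_{k-1}+(b+2)\sigma\le\delta_k. \qquad ∎$$

**Proof of Theorem 2.** Choose

$$\kappa=\Big\lceil\frac{9Lb}{(1-\gamma)\eta}\Big\rceil,\qquad B=\kappa2^LA^b,\qquad m=\lceil10\kappa^2\ln B\rceil .$$

A run of $\mathrm{Eval}(L,\cdot)$ contains at most $2^L-1$ calls with $k\ge1$. Each uses $b$ rounds and at most $bJNAm$ samples. The $Am$ runs proceed in parallel. Including the first round, the planner uses at most $b2^L$ rounds and

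$$2^LbJN(Am)^2=8\cdot2^LA^{2b+2}\,b\,\kappa^3m^2$$

samples, as claimed.

There are at most $8B^5m\le88B^8$ batches. Conditionally on the past, each consists of independent samples, and $V^*$ is a fixed function. By Hoeffding's inequality, each batch is inaccurate with probability at most $2e^{-2m\sigma^2}\le2B^{-20}$. So all batches are accurate with probability at least $1-\sigma$.

On that event, Lemma 6 shows that the average estimate for each action is within $\delta_L+\sigma$ of the expected next value. The chosen action $a$ then satisfies $V^*(s)-T_aV^*(s)\le2(\delta_L+\sigma)$. This gap is always at most one, so at every state

$$\mathbb E\big[V^*(s)-T_aV^*(s)\big]\le2\gamma^{Lb}\epsilon+9Lb\sigma .$$

The loss is the expected discounted sum of these gaps. It is therefore at most $2\gamma^{Lb}\epsilon/(1-\gamma)+\eta$.

If the base case returns zero, its error is at most one. The same proof then applies with $\epsilon=1$. ∎

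### A.3 The Tradeoff

**Proof of Corollary 3.** Since $2^{-H}\le\gamma^H\le(4AH)^{-26}$, we have $H\ge5$. Bernoulli's inequality $\gamma^H\ge1-H(1-\gamma)$ also gives $1/(1-\gamma)\le2H$.

(a) Put $H'=\lfloor H/2\rfloor\ge2H/5$ and $\epsilon'=\epsilon(4AH)^{-12}$. If the stated inequality fails, then

$$2\lceil\log(8H'R)\rceil\lceil\log_A(32H'Q)\rceil\le\frac{2\log(16HR)\log(32AHQ)}{\log A}<H' .$$

Apply Theorem 1 with $H'$ and $\epsilon'$. It gives an instance satisfying Definition 1 on which the loss exceeds $\frac12\gamma^{H'}\epsilon'$. This is at least $\gamma^H\epsilon$, because $\gamma^{H-H'}\le(4AH)^{-13}$.

(b) Apply Theorem 2 with

$$L=\min\{H,\lfloor\tfrac14\log R\rfloor\},\qquad b=\lceil2H/L\rceil,\qquad\eta=\gamma^H\epsilon/2 .$$

Here $L\ge1$, since $R\ge25$. As $Lb\ge2H$, the loss is at most $4H\gamma^{2H}\epsilon+\eta\le\gamma^H\epsilon$. The number of rounds is at most $2HR^{1/4}\le2R^{3/4}\le R$.

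For the samples, first note that $2^L\le Q^{1/4}$. Next, either $L=H$ or $L\ge\frac18\log R$. In both cases

$$A^{2b}\le A^6A^{32H/\log R}\le A^6Q^{32/C_0}.$$

Finally, $A^6$ times the polynomial factor in Theorem 2 is $(\gamma^H\epsilon)^{-O(1)}\le Q^{O(1/C_0)}$. The product of these bounds is at most $Q$ when $C_0$ is a sufficiently large absolute constant.

(c) Put $\Lambda=\sqrt{H\log A}$. A planner with $Q$ queries needs at most $Q$ rounds, so we may take $R=Q$. Part (b) applies with $Q=\lceil2^{C_0\Lambda}\rceil$.

The hypotheses also give $\log(4AH)\le\Lambda/26$. If $Q\le2^{\Lambda/3}$, the left side of (a) is then at most $(\frac13+\frac1{13})^2\Lambda^2<\frac15\Lambda^2$. Hence more than $2^{\Lambda/3}$ queries are necessary. ∎
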